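# A Short Proof of the Learning Rate of Thompson Sampling with Uninformative Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gimelfarb and Kim showed that, in a class of parameterized Markov decision processes (PMDPs) with uninformative actions, Thompson sampling has exponentially small expected posterior error and average regret $O(T^{-1})$. We give an elementary proof under the same assumptions. It rests on one supermartingale and the Cauchy–Schwarz inequality, uses no concentration inequality, and gives explicit constants valid at all times.

## I. Introduction

A PMDP is a control problem whose rewards and transitions depend on an unknown parameter. Thompson sampling [1] draws a parameter from the posterior in each period and takes the action that would be optimal for it. Its regret therefore depends on how quickly the posterior discards the wrong parameters.

For finite parameter sets, Kim [2] obtained an exponential learning rate and $O(T^{-1})$ average regret when every action carries information. Gopalan and Mannor [3] proved logarithmic high-probability bounds on the number of suboptimal actions in more general models. The closest work is that of Gimelfarb and Kim [4], whose main result we reprove. They extend Kim's guarantees to problems in which information is assured at only one state, as happens in queuing, inventory and pricing models.

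The proof in [4] first bounds the lower tail of the number of visits to that state, using a Hoeffding inequality for Markov chains [5]. It then takes the Doob decomposition of each log-likelihood ratio, conditions on two good events, and applies Azuma's inequality and a union bound. The regret bound is imported from [2]. We know of no other proof of the result.

We work instead with square roots of the posterior odds. In conditional mean these never grow, and they shrink by a fixed factor at each visit to the informative state. One application of Cauchy–Schwarz turns this into the theorem, so no tail probability has to be estimated.

The tools are classical. Square roots of likelihood ratios were used by Kakutani [6] and, for Bayesian consistency, by Walker [7]. Sums of fractional powers of posterior odds appear in active hypothesis testing [8]. Duan et al. [9] relate the Bhattacharyya coefficient of two MDPs to their informative state-action pairs. Powers of the likelihood ratio compensated by visit counts descend from Wald's identity, and Balsubramani [10, Secs. 5 and 10] states them for bandits and MDPs. Removing a compensator by Cauchy–Schwarz is familiar from proofs of Novikov's criterion. Our contribution is to combine these devices into a short proof of the result of [4].

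Section II fixes the model, Section III states the assumptions and results, and Section IV proves them. Section V evaluates the constants in an example.

## II. Preliminaries

### A. Parameterized Markov Decision Process

The state set $\mathcal S$, action set $\mathcal A$ and parameter set $\Theta$ are finite, and $n:=|\mathcal S|$. The process starts at $S_0=s_0$. After taking action $A_t$ in state $S_t$, the controller observes the reward and the next state, $Y_t=(R_t,S_{t+1})$. Under parameter $\theta$, given the past and $(S_t,A_t)=(s,a)$, this observation has density
$$
q_\theta(y\mid s,a):=f_\theta(r\mid s,a)\,p_\theta(s'\mid s,a),\qquad y=(r,s'),
$$
with respect to a reference measure $dy$ common to all parameters. The mean rewards $r_\theta(s,a)$ are finite.

A policy $\mu$ selects $A_t$, possibly at random, from the history $\mathcal H_t=(S_0,A_0,R_0,\dots,S_t)$. Its long-run average reward is
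$$
J_\theta^\mu:=\limsup_{T\to\infty}\frac1T\,\mathbb E_\theta^\mu\sum_{t=0}^{T-1}r_\theta(S_t,A_t).
$$
For each $\theta$, fix an optimal stationary policy $\mu_\theta^*:\mathcal S\to\mathcal A$, and write $J_\theta^*$ for its value. The three assumptions below are those of [4], with the same numbering.

**Assumption 1.** Under each $\theta$, the state chain of $\mu_\theta^*$ is ergodic unichain: it has one recurrent class, which is aperiodic, and possibly some transient states.

### B. Thompson Sampling

Fix a prior with $\pi_0(\vartheta)>0$ for all $\vartheta\in\Theta$. In each period $t\ge0$, Thompson sampling does the following.

1. Draw $\hat\theta_t$ from $\pi_t$.
2. Take the action $A_t=\mu^*_{\hat\theta_t}(S_t)$ and observe $Y_t$.
3. Update the posterior by Bayes' rule:

$$
\pi_{t+1}(\vartheta)\propto\pi_t(\vartheta)\,q_\vartheta(Y_t\mid S_t,A_t).\tag{1}
$$

The symbols $\mathbb P_\theta$ and $\mathbb E_\theta$ without a superscript refer to this policy when $\theta$ is the true parameter. Its average regret over $T$ periods is
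$$
\mathcal R_\theta(T):=J_\theta^*-\frac1T\,\mathbb E_\theta\sum_{t=0}^{T-1}r_\theta(S_t,A_t).
$$

## III. Learning and Regret with Uninformative Actions

### A. Uninformative Actions

Call an action $a$ *informative* in state $s$ if the laws $q_\vartheta(\cdot\mid s,a)$, $\vartheta\in\Theta$, are pairwise distinct. This is equivalent to the definition in [4], which asks that their pairwise KL-divergences be positive. We do not need the absolute continuity also required there.

**Assumption 2.** There is a state $s^*$ in which each of the actions $\mu_\vartheta^*(s^*)$, $\vartheta\in\Theta$, is informative.

Count the visits to this state under a policy $\mu$ by
$$
N_t^\mu:=\sum_{i=0}^{t-1}\mathbf 1\{S_i=s^*\},
$$
and write $N_t$ for the count under Thompson sampling. A policy is *consistent* if its action in any state $s$ always lies in $\{\mu_\vartheta^*(s):\vartheta\in\Theta\}$. Thompson sampling is consistent by construction.

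**Assumption 3.** Under each $\theta$, some stationary policy $\bar\mu$ has an ergodic (irreducible and aperiodic) state chain and satisfies $N_t^{\bar\mu}\le N_t^\mu$ almost surely, for all $t$ and all consistent $\mu$.

Here the two processes start at $s_0$ and are realized on a common probability space.

### B. Convergence Rates

The only fact we need about the visit count is a bound on its generating function.

**Proposition 1.** Under Assumption 3, for each $\theta\in\Theta$ and $\rho\in(0,1)$ there is $\kappa\in(0,1)$ such that
$$
\mathbb E_\theta\big[\rho^{N_t}\big]\le\kappa^{\lfloor t/n\rfloor},\qquad t\ge0.
$$

Combining this with the contraction of the square-root odds gives the main theorem, [4, Theorem 2].

**Theorem 2.** Under Assumptions 2 and 3, for each $\theta\in\Theta$ there are constants $a_\theta<\infty$ and $b_\theta>0$ such that
$$
\mathbb E_\theta[1-\pi_t(\theta)]\le a_\theta e^{-b_\theta t},\qquad t\ge0.
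$$

In particular, the expected number of wrong draws is finite. This yields the regret bound, [4, Theorem 3].

**Theorem 3.** Under Assumptions 1–3, $\max_{\theta\in\Theta}|\mathcal R_\theta(T)|=O(T^{-1})$.

## IV. Proofs of Theoretical Results

The true parameter $\theta$ is fixed throughout.

### A. Proof of Proposition 1

Write $\bar N_t:=N_t^{\bar\mu}$, and let $\bar{\mathbb E}_s$ denote expectation for the chain of $\bar\mu$ started at $s$. By irreducibility, from any state this chain reaches $s^*$ within $n-1$ transitions with positive probability. Hence
$$
\kappa:=\max_{s\in\mathcal S}\bar{\mathbb E}_s\big[\rho^{\bar N_n}\big]\in(0,1).
$$
The Markov property at time $t$ gives $\bar{\mathbb E}_{s_0}[\rho^{\bar N_{t+n}}]\le\kappa\,\bar{\mathbb E}_{s_0}[\rho^{\bar N_t}]$. Since $N_t\ge\bar N_t$ by Assumption 3, iteration yields
$$
\mathbb E_\theta\big[\rho^{N_t}\big]\le\bar{\mathbb E}_{s_0}\big[\rho^{\bar N_t}\big]\le\kappa^{\lfloor t/n\rfloor}.\qquad\blacksquare
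$$

### B. Proof of Theorem 2

Under $\mathbb P_\theta$ we have $\pi_t(\theta)>0$ almost surely, so we may define
$$
X_t:=\sum_{\vartheta\ne\theta}\sqrt{\frac{\pi_t(\vartheta)}{\pi_t(\theta)}}.
$$
By (1), passing from $t$ to $t+1$ multiplies the term of index $\vartheta$ by $\sqrt{q_\vartheta/q_\theta}$, evaluated at $(Y_t\mid S_t,A_t)$. Given $(\mathcal H_t,A_t)$, this factor has mean
$$
\int\sqrt{q_\theta q_\vartheta}\,dy=1-\frac12\int\big(\sqrt{q_\theta}-\sqrt{q_\vartheta}\big)^2dy.\tag{2}
$$
The mean (2) is always at most $1$, and by Assumption 2 it is less than $1$ when $S_t=s^*$. There are finitely many actions and parameters, so a single $\rho\in(0,1)$ bounds it for all $\vartheta\ne\theta$ whenever $S_t=s^*$. Thus
$$
\mathbb E_\theta[X_{t+1}\mid\mathcal H_t,A_t]\le\rho^{\mathbf 1\{S_t=s^*\}}X_t.
$$
Since $N_{t+1}=N_t+\mathbf 1\{S_t=s^*\}$ is determined by $\mathcal H_t$, the process $X_t\rho^{-N_t}$ is a supermartingale, and
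$$
\mathbb E_\theta\big[X_t\rho^{-N_t}\big]\le X_0.\tag{3}
$$

The term of index $\vartheta$ in $X_t$ is at least $\pi_t(\vartheta)$, so $1-\pi_t(\theta)\le\min\{1,X_t\}\le\sqrt{X_t}$. Cauchy–Schwarz, (3) and Proposition 1 now give
$$
\mathbb E_\theta[1-\pi_t(\theta)]
\le\mathbb E_\theta\sqrt{X_t}
\le\sqrt{\mathbb E_\theta\big[X_t\rho^{-N_t}\big]\;\mathbb E_\theta\big[\rho^{N_t}\big]}
\le\sqrt{X_0\,\kappa^{\lfloor t/n\rfloor}}.
$$
As $\lfloor t/n\rfloor\ge t/n-1$, the theorem holds with
$$
a_\theta=\sqrt{X_0/\kappa},\qquad b_\theta=\frac{\log(1/\kappa)}{2n}.\qquad\blacksquare
$$

### C. Proof of Theorem 3

We use the standard Poisson equation argument (see [11, Ch. 8]) and give it in full. Let $P$ and $r^*$ be the transition matrix and reward vector of $\mu_\theta^*$ under $\theta$. By Assumption 1, the left null space of $I-P$ is spanned by the stationary distribution $\xi$, so the range of $I-P$ is $\{v:\xi v=0\}$. With $g:=\xi r^*$, there is therefore a vector $h$ such that $(I-P)h=r^*-g\mathbf 1$. Equivalently,
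$$
\Delta(s,a):=g+h(s)-r_\theta(s,a)-\sum_{s'}p_\theta(s'\mid s,a)\,h(s')
$$
vanishes whenever $a=\mu_\theta^*(s)$. For any policy $\mu$, taking expectations and telescoping gives
$$
Tg-\mathbb E_\theta^\mu\sum_{t=0}^{T-1}r_\theta(S_t,A_t)
=\mathbb E_\theta^\mu h(S_T)-h(s_0)+\sum_{t=0}^{T-1}\mathbb E_\theta^\mu\Delta(S_t,A_t).\tag{4}
$$

For $\mu=\mu_\theta^*$ the last sum is zero, which shows that $g=J_\theta^*$. Under Thompson sampling, $\Delta(S_t,A_t)=0$ unless $\hat\theta_t\ne\theta$, an event of probability $\mathbb E_\theta[1-\pi_t(\theta)]$. Hence (4) and Theorem 2 give
$$
T\,|\mathcal R_\theta(T)|\le\max h-\min h+\frac{a_\theta\max_{s,a}|\Delta(s,a)|}{1-e^{-b_\theta}}.
$$
The right side depends on neither $T$ nor $s_0$, and $\Theta$ is finite. $\blacksquare$

By (4), the expected $T$-period reward of $\mu_\theta^*$ is within $\max h-\min h$ of $TJ_\theta^*$. Theorem 3 therefore also holds when regret is measured against that reward.

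## V. Numerical Example

We evaluate the constants in a model with unbounded log-likelihood ratios. Let $\mathcal S=\{0,1\}$, $\mathcal A=\{\text{on},\text{off}\}$ and $\Theta=\{-1,1\}$, with a uniform prior. The next state is always uniform on $\mathcal S$. The reward has law $\mathcal N(\theta,1)$, except that "off" in state $1$ pays $\mathcal N(0,1)$. That action is uninformative, and it is optimal when $\theta=-1$. All policies can be run on the same state path, so Assumptions 1–3 hold with $s^*=0$.

At $s^*$ the integral (2) equals $e^{-1/2}$. Taking this value for $\rho$ gives $\kappa=(1+\rho)/2\approx0.803$. Since $X_0=1$ and $n=2$,
$$
\mathbb E_\theta[1-\pi_t(\theta)]\le1.12\,e^{-0.054\,t},\qquad t\ge0.
$$

An informative observation here has log-likelihood ratio $2\theta R_t$, which has finite mean but is unbounded. The proof in [4] infers from finite KL-divergence the bounded increments that Azuma's inequality requires, so it would need an additional argument for this model. The proof above needs none, because (2) holds for every pair of densities.

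## VI. Conclusion

The learning rate of Gimelfarb and Kim follows from two facts joined by Cauchy–Schwarz. The square-root posterior odds contract in mean at each visit to the informative state, and the generating function of the number of visits decays geometrically. The argument needs no boundedness or moment condition on the log-likelihood ratios, and the $O(T^{-1})$ regret bound follows from it by a telescoping sum.

## References

[1] W. R. Thompson, "On the likelihood that one unknown probability exceeds another in view of the evidence of two samples," *Biometrika*, 25:285–294, 1933.

[2] M. J. Kim, "Thompson sampling for stochastic control: The finite parameter case," *IEEE Transactions on Automatic Control*, 62(12):6415–6422, 2017.

[3] A. Gopalan and S. Mannor, "Thompson sampling for learning parameterized Markov decision processes," *Conference on Learning Theory*, 2015.

[4] M. Gimelfarb and M. J. Kim, "Thompson sampling for parameterized Markov decision processes with uninformative actions," arXiv:2305.07844, 2023.

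[5] P. W. Glynn and D. Ormoneit, "Hoeffding's inequality for uniformly ergodic Markov chains," *Statistics & Probability Letters*, 56(2):143–146, 2002.

[6] S. Kakutani, "On equivalence of infinite product measures," *Annals of Mathematics*, 49(1):214–224, 1948.

[7] S. Walker, "New approaches to Bayesian consistency," *Annals of Statistics*, 32(5):2028–2043, 2004.

[8] D. Kartik, A. Nayyar and U. Mitra, "Fixed-horizon active hypothesis testing," arXiv:1911.06912, 2019.

[9] X. Duan, Y. Savas, R. Yan, Z. Xu and U. Topcu, "On the detection of Markov decision processes," arXiv:2112.12338, 2021.

[10] A. Balsubramani, "Instance-dependent sequential limits as an exact information ledger," arXiv:2610.42133, 2026.

[11] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley, 1994.
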